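\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\g}{\mathsf g}

\begin{document}
\title{Upgrading Small-Budget Hellinger Privacy to Differential Privacy: Exact Sample Cost and a Cryptographic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case cost of replacing a statistical procedure that uses $n$ records and satisfies $h$-Hellinger differential privacy by an $(\ep,\de)$-differentially private procedure with nearly the same sampling distribution. Suppose that $(\log n/n)^2\ll h\ll1/n$, that $\ep\le1$, and that $\de$ is smaller than every power of $\ep h$. The number of records required is then
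\[
(1+o(1))\,\frac{n\log(1/\de)}{\ep\log\{1/(nh)\}}.
\]
Under analogous conditions, the cost of amplifying $(\ep_0,\de_0)$-differential privacy is given by the same formula with $\de_0$ in place of $h$ and an extra factor $e^{\ep_0}$. Under the decisional Diffie--Hellman assumption, neither conversion is possible in polynomial time. For inverse-polynomial initial budgets we construct tasks on which no efficient mechanism reduces $\de$ faster than subsampling does, up to a constant. This answers a question of Blanc, Pires and Pitassi. An efficient conversion does exist when $nh$ is small and the output density can be evaluated. It implies that, for every decision problem with bounded loss and every feasible target risk apart from three critical values, the sample size needed under Hellinger privacy is of order $1$, $h^{-1/2}$ or $h^{-1}$.
\end{abstract}

\section{Introduction}

An organization that analyzes confidential records can choose among several formal notions of privacy. The usual standard is $(\ep,\de)$-differential privacy (DP), a relaxation of the definition of \citet{DMNS}. Since $\de$ allows for outright disclosure, it is preferably negligible, that is, smaller than every inverse power of the sample size. Notions based on other divergences \citep{BD} can be easier to satisfy. A user of such a notion needs to know how much utility the relaxation can supply, and what it would cost to return to the usual standard.

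\citet{DV} introduced Hellinger differential privacy (HDP), together with the larger family of power divergence privacy (PDP), for use in robust and efficient estimation. A recurring theme of their paper is the comparison of HDP with DP. They derive sharp implications between the two sets of parameters and exact calibrations for Gaussian and Laplace noise. These results concern a fixed mechanism or a fixed family of noise distributions. They do not say what happens when the analyst may redesign the mechanism and collect more data.

The same question arises within DP, where it is called amplification of $\de$. Running a mechanism on a subsample of a dataset $m$ times larger divides $\de$ only by $m$ \citep{BBG}. \citet{BGH} showed, by passing through replicability, that much more is possible. In the form stated by \citet{BPP}, their theorem converts an $(O(1),O(n^{-3}))$-DP procedure into an $(\ep,\de)$-DP procedure with $\mathrm{poly}(n,\log(1/\de))/\ep$ records. This is the best general result known to us. The conversion is computationally inefficient, and \citet[Section 4]{BPP} leave open whether an efficient one exists.

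This paper treats both the statistical and the computational question, for HDP and DP together. Theorem~\ref{thm:price} gives the sample cost, including its leading constant, when the initial budget is $o(1/n)$ but not extremely small, and the target $\de$ is negligible relative to the other parameters. The cost is linear in $n$ apart from a logarithmic saving. With any fixed fraction fewer records, there is a task on which the success probability falls from $1-o(1)$ to $o(1)$. Theorem~\ref{thm:hard} shows, under the decisional Diffie--Hellman (DDH) assumption, that no efficient conversion exists. Proposition~\ref{prop:lik} shows that this obstacle disappears for HDP mechanisms with small $nh$ and a computable likelihood. Theorem~\ref{thm:tri} deduces that only three orders of sample size occur under HDP.

Several of our tools come from earlier work. Testing for stability before a release goes back to \citet{DL}. Interleaved sequences indexed by the number of deleted records appear in \citet{FDY} and \citet{LRSS}; see also \citet{BLMS}. That stability in total variation implies DP, without a bound on running time, is shown by \citet{BGH} and \citet{KKMV}. The exact constant comes from a Poisson-type deletion inequality (Lemma~\ref{lem:del}) and a matching construction. Signatures were used to prove hardness of private release by \citet{DNRRV}. \citet{BCV} combined them with witness indistinguishable proofs to separate computational from statistical DP, and \citet{BGH} separate efficient DP from efficient replicability. Neither result separates two values of $\de$. Our construction uses the idea of \citet{KKS} of a commitment that is statistically hiding except on a small event that the sender cannot recognize.

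Section~\ref{sec:back} contains background and notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:ext} contains extensions and concluding remarks. The proofs are in Section~\ref{sec:proofs}.

\section{Background, notations, and simulation of mechanisms}\label{sec:back}

All spaces are standard Borel. A mechanism on $n$ records is a Markov kernel $x\mapsto M_x$ from $\mathcal X^n$ to $\mathcal Y$. Datasets $x,x'$ are \emph{adjacent} if they differ in one coordinate. We write $M(P^n)$ for the output law when the records are i.i.d.\ from $P$. We set $D_{HD}(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\TV^2\le D_{HD}\le2\TV$.

\begin{definition}
A mechanism is $h$-HDP if $D_{HD}(M_x,M_{x'})\le h$ for all adjacent $x,x'$. It is $(\ep,\de)$-DP if $M_x(E)\le e^\ep M_{x'}(E)+\de$ for all adjacent $x,x'$ and all events $E$.
\end{definition}

We use two known facts. First, by \citet[Proposition 20]{DV}, an $(\ep,\de)$-DP mechanism is $h$-HDP with
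\begin{equation}\label{eq:dph}
h=2\{1-(1-\de)/\cosh(\ep/2)\}\le\ep^2/4+2\de .
\end{equation}
Second, applying an $(\ep,\de)$-DP mechanism to $n$ records drawn without replacement from $N$ gives a mechanism that is \citep{BBG}
\begin{equation}\label{eq:sub}
\bigl((e^\ep-1)n/N,\ \de n/N\bigr)\text{-DP}.
\end{equation}

\begin{definition}
A mechanism $M'$ on $N$ records \emph{$\gamma$-simulates} a mechanism $M$ on $n$ records if $\TV\{M'(P^N),M(P^n)\}\le\gamma$ for every distribution $P$.
\end{definition}

Simulation preserves, within $\gamma$, the risk for every loss with values in $[0,1]$. Our mechanisms may output a failure symbol $\perp$, which can afterwards be replaced by a fixed action. A \emph{task} is a family of distributions, each with a set of correct outputs. The \emph{success probability} of a mechanism is the infimum over the family of the probability of a correct output.

We treat two kinds of initial guarantee at once.
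\begin{enumerate}
\item[(H)] $M$ is $h$-HDP. In this case put $b=h$ and $R=1$.
\item[(D)] $M$ is $(\ep_0,\de_0)$-DP for a fixed $\ep_0>0$. In this case put $b=\de_0$ and $R=e^{\ep_0}$.
\end{enumerate}

\section{Upgrading Hellinger differential privacy}\label{sec:main}

\subsection{Exact sample cost}

Let $n\to\infty$, and let the positive numbers $b,\ep,\de$ depend on $n$. We need the following assumptions.
\begin{enumerate}
\item[\bf(A1)] $nb\to0$.
\item[\bf(A2)] In case (H), $n\sqrt h/\log n\to\infty$. In case (D), $\log(1/\de_0)=o(n)$.
\item[\bf(A3)] $\ep\le1$ and $\log(1/\de)/\log\{1/(\ep b)\}\to\infty$.
\end{enumerate}
When $b$ and $\ep$ are inverse powers of $n$, (A3) says that $\de$ is negligible. Define
\[
N_0=R\,\frac{n\log(1/\de)}{\ep\log\{1/(nb)\}}.
\]

\begin{theorem}[Exact sample cost]\label{thm:price}
Consider case (H) or case (D), assume {\bf(A1)}--{\bf(A3)}, and fix $c\in(0,1)$.
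\begin{enumerate}
\item If $N\ge(1+c)N_0$, every mechanism on $n$ records with the initial guarantee is $o(1)$-simulated by an $(\ep,\de)$-DP mechanism on $N$ records. The term $o(1)$ does not depend on the mechanism or on the spaces $\mathcal X,\mathcal Y$.
\item There are tasks on which a mechanism on $n$ records with the initial guarantee has success probability $1-o(1)$, while every $(\ep,\de)$-DP mechanism on $N\le(1-c)N_0$ records has success probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:price}
~
\begin{enumerate}
\item A Gaussian mechanism that is $h$-HDP is $(\ep,\de)$-DP with $\ep$ of order $\{h\log(1/\de)\}^{1/2}$, provided this quantity is small. For a general $h$-HDP mechanism, reaching the same $(\ep,\de)$ can multiply the sample size by a factor of order $\{\log(1/\de)/h\}^{1/2}/\log\{1/(nh)\}$, and no more is ever needed. Thus Gaussian calibration understates the largest possible advantage of HDP by a power of $n$.
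\item Assumption {\bf(A1)} cannot be dropped. Publishing one random record with probability $s=\min\{1,nb/2\}$ satisfies both (H) and (D). Let $P$ be uniform on $T$ independent uniform points of $[0,1]$. A $\gamma$-simulator outputs a support point with probability at least $s-\gamma$, and almost surely such a point is one of its records. Replacing record $i$ by an independent copy shows that it is output with probability at most $e^\ep/T+\de$. Letting $T\to\infty$ gives $N\de\ge s-\gamma$.
\end{enumerate}
\end{remark}

\subsection{Computational cost}

The inequality $(p-eq)_+\le\frac e{e-1}(\sqrt p-\sqrt q)^2$ shows that $h$-HDP implies $(1,2h)$-DP. By \eqref{eq:sub}, subsampling therefore gives an efficient conversion with
\begin{equation}\label{eq:triv}
N=O(n/\ep+nb/\de)
\end{equation}
in both cases, for $\ep\le1$. This is superpolynomial when $b$ is inverse polynomial and $\de$ is negligible. Our next result shows that efficient mechanisms cannot avoid the second term. It uses the following standard assumption, with security parameter $n$.

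\begin{enumerate}
\item[\bf(DDH)] There are public groups $\mathbb G_n=\langle\g\rangle$ of prime order $q\ge2^n$, with polynomial-time group operations and membership tests, such that polynomial-size circuits distinguish $(\g^\alpha,\g^\beta,\g^{\alpha\beta})$, for uniform $\alpha,\beta$, from a uniform triple with advantage only $n^{-\omega(1)}$.
\end{enumerate}

\begin{theorem}[No efficient conversion]\label{thm:hard}
Assume {\bf(DDH)}. Let $b=n^{-a}$ for a rational $a$, with $1<a<2$ in case (H) and $a>1$ in case (D). There are tasks, with records and outputs of length polynomial in $n$, such that the following hold for large $n$.
\begin{enumerate}
\item A polynomial-time mechanism on $n$ records has the initial guarantee and success probability $1-o(1)$.
\item A computationally unbounded $(1,0)$-DP mechanism on $\mathrm{poly}(n)$ records has success probability $1-o(1)$.
\item Every $(\ep,\de)$-DP mechanism on $N$ records, with $\ep\le n/2$, that is computed by randomized circuits of size polynomial in $n$ has success probability at most
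\[
\frac{9N\de}{nb}+n^{-\omega(1)}.
\]
\end{enumerate}
\end{theorem}

The guarantee in part 1 is unconditional and holds on all datasets. Part 3 covers every efficient mechanism for the task, so it is not restricted to black-box conversions.

\subsection{Mechanisms with a computable likelihood}

The efficient mechanism in Theorem~\ref{thm:hard} is given only as a sampler. For many mechanisms used in statistics, such as the full trajectory of gradient descent with Gaussian noise, the output density can also be evaluated. For i.i.d.\ data $X$ from $P$, let $X^{(i)}$ be $X$ with record $i$ replaced by an independent copy, and put
\[
\kappa(M,P)=\sum_{i=1}^n\E\,D_{HD}(M_X,M_{X^{(i)}}).
\]
If $M$ is $h$-HDP, then $\kappa(M,P)\le nh$ for every $P$.

\begin{proposition}\label{prop:lik}
Let $M$ be any mechanism on $n$ records, and let $\gamma\in(0,1)$, $\ep,h'\in(0,1]$ and $\de\in(0,1/2]$. There are
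\begin{enumerate}
\item an $(\ep,\de)$-DP mechanism on $mn$ records, with $m=O\{\log(1/\de)/(\gamma^2\ep)\}$, and
\item an $h'$-HDP mechanism on $mn$ records, with $m=O\{(\gamma^3h')^{-1/2}\}$,
\end{enumerate}
whose output laws under every $P$ are within total variation $2\gamma+\kappa(M,P)^{1/2}$ of $M(P^n)$. Each uses one draw from $M$, $m$ evaluations of its density with respect to a common measure, and $O(m\log m)$ operations on real numbers.
\end{proposition}

The privacy conclusions here require nothing of $M$. A Hellinger bound that holds only on average over the data is enough for utility.

\subsection{Sample size as the Hellinger budget vanishes}

Fix a family of distributions and a measurable loss with values in $[0,1]$. Let $\mathcal R_0$ be the minimax risk of randomized rules that use no data. Let $\mathcal R_1$ be the limit inferior, as $n\to\infty$, of the minimax risk under $(1,e^{-\sqrt n})$-DP. Let $\mathcal R_2$ be the limit of the non-private minimax risk. Then $\mathcal R_0\ge\mathcal R_1\ge\mathcal R_2$. Denote by $n^*(h,\mathcal R)$ the least $n\ge1$ for which some $h$-HDP mechanism has maximum risk at most $\mathcal R$.

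\begin{theorem}[Trichotomy]\label{thm:tri}
For fixed $\mathcal R$, as $h\to0$,
\[
n^*(h,\mathcal R)=
\begin{cases}
1,&\mathcal R>\mathcal R_0,\\
\Theta(h^{-1/2}),&\mathcal R_1<\mathcal R<\mathcal R_0,\\
\Theta(h^{-1}),&\mathcal R_2<\mathcal R<\mathcal R_1.
\end{cases}
\]
The constants depend on the problem and on $\mathcal R$. No mechanism attains a risk below $\mathcal R_2$.
\end{theorem}

Apart from the critical values, the square-root behavior of the Gaussian mechanism is thus available exactly for the risks that DP with negligible $\de$ can attain. For the other feasible risks, publishing a subsample is optimal in order.

\section{Extensions and concluding remarks}\label{sec:ext}

For $-1<\lambda<0$, the power divergence of index $\lambda$ is within constant factors of $D_{HD}$. Indeed, with $\alpha=\lambda+1$, the ratio $(\alpha u+1-\alpha-u^\alpha)/(\sqrt u-1)^2$ extends to a positive continuous function on $[0,\infty]$. Constant factors in $h$ do not affect $N_0$ to first order. Hence Theorems~\ref{thm:price} and~\ref{thm:tri} hold for PDP with any such $\lambda$, and the sample cost is the same throughout this range.

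The proof of Theorem~\ref{thm:hard} gives the explicit bound \eqref{eq:final}. Suppose that the advantages of polynomial-size circuits against DDH and against the signature scheme are at most $2^{-n^c}$, for some rational $c\in(0,1)$. The proof then applies in case (D) with $\de_0=2^{-n^c/2}$. It yields a task that is solvable efficiently with negligible $\de$, and inefficiently under pure DP, but not efficiently under pure DP.

The tasks in our lower bounds are constructed for the purpose, and particular estimation problems can be much cheaper to convert. Our results do not give a conversion when $nh\to\infty$, which is the range in which \citet{DV} study efficiency. By Remark~\ref{rem:price}, no general conversion with $N\de\to0$ exists there. The exact cost for a target $\de$ that is only polynomially small remains open.

\section{Proofs}\label{sec:proofs}

Each construction below involves finitely many output laws at a time. We identify them with their densities with respect to a common dominating measure. The constructions do not depend on the choice of that measure.

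\subsection{Two privacy lemmas}

\begin{lemma}\label{lem:int}
Let $V_0(x)\ge\dots\ge V_L(x)$ be measures on $\mathcal Y$, where $V_0(x)$ has mass one and $V_L(x)$ has mass at least $1-\rho$. Suppose that $\theta\ge0$ and
\begin{equation}\label{eq:int}
V_{t+1}(x)\le e^\theta V_t(x')\qquad\text{for all adjacent $x,x'$ and $t<L$}.
\end{equation}
Let $w_0\le\dots\le w_L$ be probability weights and $g\in(0,1)$. Let $M'_x$ equal $(1-g)\sum_tw_tV_t(x)$ on $\mathcal Y$, with the remaining mass at $\perp$.
\begin{enumerate}
\item Let $w_t\propto e^{\ep_1t}$, where $\ep_1L\ge\log(1/\de)$ and $\de\le1/2$. If $\ep_1+\theta\le\ep$ and $\theta+2\ep_1\rho\le g\ep$, then $M'$ is $(\ep,\de)$-DP.
\item If $\theta=0$ and $w_t=(2t+1)/(L+1)^2$, then $M'$ is $3/\{g(L+1)^2\}$-HDP.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_t(x)=1-V_t(x)(\mathcal Y)$. By \eqref{eq:int}, $u_t(x')\le\theta+u_{t+1}(x)$ for $t<L$. Since the weights increase, $\sum_tw_tu_t(x')\le\theta+\sum_tw_tu_t(x)+w_L\rho$. Hence
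\begin{equation}\label{eq:bot}
|M'_x(\perp)-M'_{x'}(\perp)|\le\theta+w_L\rho,\qquad M'_x(\perp)\ge g .
\end{equation}

In part 1, $w_0\le\de$ and $w_L\le(1-e^{-\ep_1})/(1-\de)\le2\ep_1$. Thus \eqref{eq:bot} gives $M'_x(\perp)\le(1+\ep)M'_{x'}(\perp)$. Also, \eqref{eq:int} gives
\[
\sum_tw_tV_t(x)\le\de V_0(x)+e^{\ep_1+\theta}\sum_tw_tV_t(x').
\]
These two inequalities prove part 1.

In part 2, let $d_x(y,z)$ be the number of $t$ for which $V_t(x)(y)>z$. Then
\[
\sum_tw_tV_t(x)(y)=\int_0^\infty\Bigl\{\frac{d_x(y,z)}{L+1}\Bigr\}^2dz .
\]
By \eqref{eq:int}, $|d_x-d_{x'}|\le1$. Both counts vanish outside a set of pairs $(y,z)$ of measure at most $2$. Integrating out $z$ does not increase $D_{HD}$, so $\mathcal Y$ contributes at most $2/(L+1)^2$. By \eqref{eq:bot}, with $\rho$ replaced by one, the symbol $\perp$ contributes at most $w_L^2/(4g)\le1/\{g(L+1)^2\}$.
\end{proof}

\begin{lemma}\label{lem:gate}
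Let $d(x)$ be the Hamming distance from $x$ to a given set of datasets, and let $r\ge1$ be an integer. Suppose that $Q_x(E)\le e^{\ep'}Q_{x'}(E)+\de'$ for all $E$ and all adjacent $x,x'$ with $d(x),d(x')<r$, where $\ep',\de'\ge0$. For $g\in(0,1)$ and $\eta>0$, put
\[
\omega(x)=(1-g)e^{-g\eta d(x)}\mathbf 1\{d(x)<r\}.
\]
The mechanism that draws from $Q_x$ with probability $\omega(x)$, and otherwise outputs $\perp$, is $(\ep'+\eta,\ \de'+e^{-g\eta(r-1)})$-DP.
\end{lemma}

\begin{proof}
If $d(x),d(x')<r$, then $\omega(x)\le e^\eta\omega(x')$ and $|\omega(x)-\omega(x')|\le g\eta\le\eta\{1-\omega(x')\}$, which gives the claim. Otherwise, one output law is concentrated at $\perp$ and the other is within total variation $e^{-g\eta(r-1)}$ of it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}, part 1}

Fix $x\in\mathcal X^N$. Let $\sigma$ range over the ordered $n$-tuples of distinct indices in $[N]$. Let $c_y(\sigma)$ be the joint density of a uniform $\sigma$ and of $Y\sim M_{x_\sigma}$. For $T\subset[N]$, put
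\[
F_T(y)=\sum_{\sigma:\,\sigma\cap T=\emptyset}c_y(\sigma),\qquad F=F_\emptyset .
\]
The next lemma controls the loss of likelihood when records are deleted, even if they are chosen after seeing $y$.

\begin{lemma}[Deletion inequality]\label{lem:del}
Let $M$ satisfy (H) or (D). Let $\xi\in(0,1)$ and $L\ge1$, and suppose that $D=(1-\xi)(N-n+1)-L>0$. Put $\theta=Rn/D$. There is a function $B\ge0$ with $\int B\le4nb/\xi^2$ such that
\[
F_T(y)\ge e^{-\theta|T|}F(y)-B(y)\qquad\text{for all $y$ and all $T$ with $|T|\le L$}.
\]
\end{lemma}

\begin{proof}
Let $\sigma^{i\to a}$ be $\sigma$ with entry $i$ replaced by $a$, where $a$ ranges over the $N-n+1$ indices not used by the other entries. When $c_y(\sigma)>0$, define
\[
\Delta_i(\sigma,y)=\frac1{N-n+1}\sum_a\Bigl(1-R\,\frac{c_y(\sigma^{i\to a})}{c_y(\sigma)}\Bigr)_+ .
\]
In case (D), $\E\Delta_i\le\de_0$. In case (H), the inequality $(1-u)_+\le2(1-\sqrt u)_+$ and Jensen's inequality give $\E\Delta_i^2\le4h$. In both cases, $\Pb(\Delta_i>\xi)\le4b/\xi^2$.

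Call $\sigma$ \emph{bad} for $y$ if $\Delta_i(\sigma,y)>\xi$ for some $i$. Let $B(y)$ be the sum of $c_y(\sigma)$ over the bad tuples. Then $\int B\le4nb/\xi^2$.

Fix $y$ and $T$. If $\sigma$ is not bad, then for every $i$,
\[
\sum_a\min\{c_y(\sigma),Rc_y(\sigma^{i\to a})\}\ge(1-\xi)(N-n+1)c_y(\sigma).
\]
Removing the at most $L$ terms with $a\in T$, we obtain
\begin{equation}\label{eq:swap}
R\sum_{a\notin T}c_y(\sigma^{i\to a})\ge D\,c_y(\sigma).
\end{equation}
Let $f_j$ be the total weight of the tuples with exactly $j$ entries in $T$, and let $B_j$ be the weight of the bad ones among them. For $j\ge1$, sum \eqref{eq:swap} over the remaining such tuples and over their $j$ positions with $\sigma_i\in T$. Each tuple on the left has $j-1$ entries in $T$. It occurs at most $n|T|$ times, since an occurrence is determined by $i$ and $\sigma_i$. With $\mu=\theta|T|$, it follows that
\[
f_j\le B_j+\frac\mu j\,f_{j-1}.
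\]
Iterating, and using $l!/j!\le1/(j-l)!$, gives
\[
f_j\le f_0\frac{\mu^j}{j!}+\sum_{l=1}^jB_l\frac{\mu^{j-l}}{(j-l)!}.
\]
Summing over $j$ yields $F\le e^\mu(F_T+B)$.
\end{proof}

We now construct the simulator. Put $k=\log\{1/(nb)\}$, $\xi=c/10$, $\ep_1=(1-\xi)\ep$ and $L=\lceil\log(1/\de)/\ep_1\rceil$. By {\bf(A1)}--{\bf(A3)},
\[
k\to\infty,\qquad k=o(n),\qquad k=o\{\log(1/\de)\}.
\]
Consequently, $L=o(N_0)$ and $n=o(N_0)$. For $N\ge(1+c)N_0$ and large $n$, the constant $\theta$ of Lemma~\ref{lem:del} therefore satisfies
\[
\theta L\le\frac{(1+o(1))\,k}{(1-\xi)^2(1+10\xi)}\le(1-\xi)k,\qquad
\frac\theta\ep\le\frac k{\log(1/\de)}\to0 .
\]
For $0\le t\le L$, define
\[
V_t(x)(y)=\min_{|T|\le t}e^{\theta|T|}F_T(y).
\]
If $x$ and $x'$ differ in coordinate $j$, then $F_{T\cup\{j\}}$ is the same for both datasets, and it is at most $F_T$ for either. Hence \eqref{eq:int} holds. Lemma~\ref{lem:del} gives $V_L\ge F-e^{\theta L}B$. Since $nb=e^{-k}$, we may take
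\[
\rho=4\xi^{-2}e^{-\xi k}\to0 .
\]
Apply part 1 of Lemma~\ref{lem:int} with $g=\theta/\ep+2\rho$. For large $n$, the resulting mechanism is $(\ep,\de)$-DP. On $\mathcal Y$ its law is bounded by $F$ and has mass at least $1-g-\rho$. For i.i.d.\ data, the average of $F$ is $M(P^n)$. Thus the mechanism $(g+\rho)$-simulates $M$, and $g+\rho\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:price}, part 2}

The task is to report any one of many secrets, each known to a small fraction of the population. The initial guarantee permits a secret to be reported when about $k=\log\{1/(nb)\}$ sampled individuals know it. The target guarantee requires about $\log(1/\de)/\ep$ of them.

Fix $\xi\in(0,1/8)$, and put
\[
\Lambda=R^{1-\xi},\qquad p'=\frac k{(1-4\xi)n},\qquad m=\lceil2np'\rceil .
\]
Define $p$ by $p'=\Lambda p/(1-p+\Lambda p)$. Since $p'\to0$, we have $p\sim p'/\Lambda$.

\medskip\noindent{\bf A set system.}
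Let $U\subset[n^3]$ contain each element independently with probability $p$. For $|A|\le n$, put $f_A(U)=\Lambda^{\min\{|A\cap U|,m\}}$. Tilting the law of $U$ by $\Lambda^{|A\cap U|}$ preserves independence and changes the inclusion probability on $A$ to $p'$. Under the tilted law, $|A\cap U|>m$ has probability at most $1/(np')$, by Chebyshev's inequality. Therefore, uniformly in $A$,
\begin{equation}\label{eq:norm}
\E f_A(U)=(1+o(1))(1-p+\Lambda p)^{|A|}.
\end{equation}

Let $H\subset A$ with $|H|\ge(1-\xi^2)n$. Let $Z$ be disjoint from $H$ with $|Z|\le\xi^2n$, and let $a,a'\in Z$. Consider the event
\[
\mathcal E=\bigl\{U\cap\{a,a'\}\ne\emptyset,\ |U\cap H|\le|U\cap Z|\bigr\}.
\]
On $\mathcal E$ we have $\xi^{|U\cap H|-|U\cap Z|}\ge1$. The tilted probability of $\mathcal E$ is thus at most
\[
\frac{2p'}\xi\exp\Bigl\{-(1-\xi)p'|H|+\frac{p'|Z|}\xi\Bigr\}
\le\frac{2p'}\xi e^{-(1-3\xi)np'}
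\le\frac{4k}{\xi n}e^{-(1+\xi)k}=o(b).
\]
Together with \eqref{eq:norm}, this gives, uniformly,
\begin{equation}\label{eq:piv}
\E f_A(U)\mathbf 1_{\mathcal E}=o(b)\,\E f_A(U).
\end{equation}
Since $np\to\infty$, we also have
\begin{equation}\label{eq:cov}
\E f_A(U)\mathbf 1\{A\cap U=\emptyset\}=o(1)\qquad\text{when }|A|=n .
\end{equation}

There are $e^{O(n\log n)}$ expectations in \eqref{eq:norm}--\eqref{eq:cov}, and their integrands lie in $[0,\Lambda^m]$. Draw $J=\lceil n^2\Lambda^{2m}b^{-4}\rceil$ independent copies $U_1,\dots,U_J$. By Hoeffding's inequality, with probability tending to one, all the corresponding averages are within $b^2$ of their expectations. Moreover,
\begin{equation}\label{eq:J}
\log J=O\{\log(1/b)\}=o(n),
\end{equation}
so Chernoff's inequality gives $\max_u|U_u|\le(1+\xi)pn^3$ with probability tending to one. Fix sets with both properties. Since $f_A\ge1$, relations \eqref{eq:norm}--\eqref{eq:cov} remain true when $\E$ is replaced by the average over $U_1,\dots,U_J$.

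\medskip\noindent{\bf The task.}
A record is a pair $(a,v)\in[n^3]\times[0,1]^J$, and we call $a$ its type. For $s\in[0,1]^J$, let $P_s$ be the law under which $a$ is uniform and $v_u=s_u\mathbf 1\{a\in U_u\}$ for every $u$. The correct outputs are the pairs $(u,s_u)$.

\medskip\noindent{\bf A mechanism with the initial guarantee.}
Let $A$ be the set of types occurring in $x$. The kernel $Q_x$ chooses $u$ with probability proportional to $f_A(U_u)$. Each type in $A\cap U_u$ votes for the value $v_u$ in its first record. The output is $u$ together with the value that has a strict majority, or with $0$ if there is none.

Call a dataset good if its types are distinct and all its records lie in the support of a single $P_s$. Let $d(x)$ be the distance to the good datasets, and put $r=\lfloor\xi^2n/3\rfloor$. Take adjacent $x,x'$ with $d(x)<r$, and let $a,a'$ be the types of the record in which they differ. Both datasets agree with one good dataset, with parameter $s$ say, outside a set $I$ of at most $r$ positions. Let $Z$ consist of the types occurring on $I$ in $x$ or $x'$, and put $H=A\setminus Z$. Then $|Z|\le r+1$ and $|H|\ge n-2r-1$, so the conditions on $H$ and $Z$ above hold for large $n$.

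If $U_u$ contains neither $a$ nor $a'$, the votes in the two datasets are the same. If $|U_u\cap H|>|U_u\cap Z|$, then $s_u$ wins both votes. For a given $u$, the outputs can therefore differ only on $\mathcal E$. By \eqref{eq:piv}, this event has probability $o(b)$ under $Q_x$.

By \eqref{eq:norm}, the probabilities of selecting $u$ at $x$ and at $x'$ have ratio at most $(1+o(1))\Lambda$. They are equal when $\Lambda=1$. Thus Lemma~\ref{lem:gate} applies with $\de'=o(b)$, where $\ep'=0$ in case (H) and $\ep'=(1-\xi)\ep_0+o(1)$ in case (D).

Take $\eta=\sqrt h$ in case (H) and $\eta=\xi\ep_0/2$ in case (D). By {\bf(A2)}, $\eta r/\log(1/b)\to\infty$. We may therefore let $g\to0$ so slowly that $e^{-g\eta(r-1)}=o(b)$. In case (D), the resulting mechanism is $(\ep_0,\de_0)$-DP for large $n$. In case (H), it is $(\sqrt h,o(h))$-DP, and hence $h$-HDP by \eqref{eq:dph}. A sample from $P_s$ is good with probability $1-O(1/n)$. By \eqref{eq:cov}, the success probability is $1-o(1)$.

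\medskip\noindent{\bf The lower bound.}
Let $M'$ be $(\ep,\de)$-DP on $N$ records. Put $w=(1-\xi)\log(1/\de)/\ep$, and suppose that
\begin{equation}\label{eq:Nlow}
N\le\frac w{(1+\xi)^2p}=(1+o(1))\frac{(1-\xi)(1-4\xi)}{(1+\xi)^2R^\xi}\,N_0 .
\end{equation}
Draw $s$ uniformly, and then draw the data from $P_s$. Let $W_u$ count the records with type in $U_u$. It is binomial with mean at most $w/(1+\xi)$, so $\Pb(W_u>w)\le e^{-\xi^2w/4}$.

Condition on the types and on all coordinates of $s$ except $s_u$. Replacing $s_u$ by $0$ changes at most $W_u$ records. On the changed dataset, the output $(u,s_u)$ has probability zero for almost every $s_u$. Applying the DP inequality $W_u$ times, its probability on the original dataset is at most $\de e^{\ep W_u}/\ep$. Summing over $u$, the average success probability is at most
\[
J\bigl(e^{-\xi^2w/4}+\de^\xi/\ep\bigr).
\]
This tends to zero by \eqref{eq:J} and {\bf(A3)}. For sufficiently small $\xi$, condition \eqref{eq:Nlow} covers every $N\le(1-c)N_0$. \qed

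\subsection{Proof of Theorem~\ref{thm:hard}}

Each record will contain a signed identifier. The task is to prove possession of one such record. The proof reveals the identifier on a rare event, which an efficient mechanism cannot recognize and hence cannot avoid. Put $K=\lceil8/(nb)\rceil$. For large $n$, we have $K\le9/(nb)$ and $K\le q$.

\medskip\noindent{\bf Tagged encryption.}
We use the device of \citet{NP} and \citet{AIR}. A \emph{key} is any triple $(k_1,k_2,k_3)\in\mathbb G_n^3$. It can be written uniquely as $(\g^\alpha,\g^\beta,\g^{\alpha\beta+\tau^*})$. We call $\beta$ its secret and $\tau^*\in\mathbb Z_q$ its \emph{open tag}. A bit $\mu$ is encrypted with tag $\tau$ as
\[
\bigl(\g^vk_1^{v'},\ k_2^v(k_3\g^{-\tau})^{v'}\g^\mu\bigr),
\]
where the coins $v,v'$ are uniform in $\mathbb Z_q$. Strings are encrypted bit by bit.

The two exponents are $v+\alpha v'$ and $\beta(v+\alpha v')+(\tau^*-\tau)v'+\mu$. If $\tau=\tau^*$, the ciphertext determines $\mu$, which can be read using $\beta$. If $\tau\ne\tau^*$, the ciphertext is uniform on $\mathbb G_n^2$. These statements hold for every key. By {\bf(DDH)}, a key with uniform $\alpha,\beta$ and any prescribed open tag is computationally indistinguishable from a uniform key.

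\medskip\noindent{\bf The distributions.}
Assumption {\bf(DDH)} implies that one-way functions exist. Hence there is a signature scheme that is existentially unforgeable under chosen-message attack \citep{Rompel}. An \emph{instance} $z$ consists of a verification key for this scheme and keys $\mathsf k_0,\dots,\mathsf k_n$ as above. A \emph{witness} for $z$ is an identifier $u\in\{0,1\}^n$ with a valid signature. By the standard NP-completeness reduction, $z$ determines a graph $G$ of polynomial size, with polynomial-time maps from witnesses to Hamiltonian cycles and from Hamiltonian cycles to witnesses.

A distribution in the family is specified by an instance and a matching signing key. We require that $\mathsf k_0$ has open tag $\tau^*\in[K]$ and that $\mathsf k_j$ has open tag $e_j\in\{0,1\}$ for $j\ge1$. A record consists of $z$, a uniform identifier, and a signature on that identifier.

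\medskip\noindent{\bf The correct outputs.}
We use the Hamiltonicity protocol of \citet{Blum}, with encrypted responses as in \citet{KKS}. Consider a triple $(\pi,\mathsf B,\mathsf C)$ encoding a permutation, a matrix and a list of vertices. It passes \emph{test 0} if $\pi$ is a permutation and $\mathsf B$ is the adjacency matrix of $\pi(G)$. It passes \emph{test 1} if $\mathsf C$ lists every vertex once and $\mathsf B$ equals one on its cyclically consecutive pairs. If both tests pass, then $\pi^{-1}(\mathsf C)$ is a Hamiltonian cycle of $G$.

A \emph{token} consists of an instance, a tag $\tau\in[K]$, and ciphertexts $C_j,E_{j,0},E_{j,1}$ for $1\le j\le n$. It is correct if its instance is $z$ and the following holds for every $j$. The decryption of $E_{j,e_j}$ under $\mathsf k_j$ gives values and coins for the bits of a triple that test $e_j$ reads. These values pass that test. Encrypting them with those coins, under $\mathsf k_0$ with tag $\tau$, reproduces the corresponding entries of $C_j$. Checking correctness does not use the secret or the open tag of $\mathsf k_0$.

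\medskip\noindent{\bf Proof of parts 1 and 2.}
Given a witness, compute a cycle $\mathsf C^0$ and draw $\tau$ uniformly. Independently for each $j$, draw a uniform permutation $\pi$. Let $C_j$ encrypt $(\pi,\pi(G),\pi(\mathsf C^0))$ under $\mathsf k_0$ with tag $\tau$. For $e=0,1$, let $E_{j,e}$ encrypt the values and coins needed for test $e$, under $\mathsf k_j$ with tag $e$. All encodings have fixed lengths. This token is correct.

Now let $z$ be an arbitrary instance, and condition on a tag $\tau$ that is not open for $\mathsf k_0$. For each $j$, at least one of $E_{j,0},E_{j,1}$ is uniform and independent of the rest of the token. The other encrypts either the opening of $(\pi,\pi(G))$, or the opening of a uniformly ordered vertex list and of entries equal to one. The unopened entries of $C_j$ are independent and uniform. Hence the conditional law of the token does not depend on the witness. Thus the witness matters only on an event $\{\tau\text{ is open}\}$ of probability at most $1/K$.

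Let $v(z)$ count the records of $x$ that consist of $z$ and a witness for $z$. Put $d(x)=n-\max_zv(z)$ and $r=\lfloor n/3\rfloor$. When $d(x)<r$, the maximizing $z$ is unique. Let $Q_x$ then generate a token from a uniformly chosen one of these $v(z)$ records.

Adjacent datasets with $d<r$ have the same maximizing instance. The laws of the chosen record are within total variation $3/(2n)$, so
\[
\TV(Q_x,Q_{x'})\le\frac3{2nK}\le\frac{3b}{16}.
\]
Apply Lemma~\ref{lem:gate} with $g=1/\log n$, and with $\eta=\sqrt h$ in case (H) and $\eta=\ep_0$ in case (D). The resulting mechanism is $(\eta,b/4)$-DP for large $n$, and its success probability is $1-g$. Sampling with fair coins to within total variation $2^{-n}$ takes polynomial time and gives $(\eta,b/3)$-DP. With \eqref{eq:dph}, this proves part 1.

For part 2, choose $z$ with probability proportional to $e^{v(z)/2}$. This choice is $(1,0)$-DP. There are $2^{\mathrm{poly}(n)}$ instances, so polynomially many records identify the true one with probability $1-o(1)$. Find a witness for $z$ by exhaustive search, without using the data, and output a token. If there is no witness, output $\perp$.

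\medskip\noindent{\bf Proof of part 3.}
Draw a distribution from the family by generating the signature keys, uniform tags $\tau^*,e_1,\dots,e_n$, and independent uniform exponents for each key. Let $M'$ be as in the statement, and let $s$ be its average success probability. Let $\nu=n^{-\omega(1)}$ bound the advantages of the polynomial-size distinguishers and of the forger used below.

Define an extractor that uses the secret of $\mathsf k_0$. It decrypts each $C_j$. If some resulting triple passes both tests, it takes the first such triple, computes a witness, and returns the identifier. Otherwise it fails.

First, if $\mathsf k_0$ is replaced by a uniform key, then $\tau^*$ is independent of the token and of its correctness. The experiment can be run without the secret of $\mathsf k_0$. Hence
\[
\Pb(\text{correct},\ \tau=\tau^*)\ge(s-\nu)/K-\nu .
\]

Second, suppose that the token is correct, $\tau=\tau^*$, and the extractor fails. Since $\tau$ is open, the opened values agree with the decrypted values. Triple $j$ therefore passes test $e_j$ and fails the other test. This determines all of $e_1,\dots,e_n$ without the secrets of $\mathsf k_1,\dots,\mathsf k_n$. If those keys were uniform, a correct guess would have probability $2^{-n}$. Replacing them one at a time shows that the event has probability at most $2^{-n}+n\nu$.

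Third, returning an identifier outside the sample yields a forged signature. This has probability at most $\nu$.

Finally, fix the distribution, and let $u_i$ be the identifier of record $i$. If that record is replaced by an independent copy, the extractor returns $u_i$ with probability at most $2^{-n}$. By DP, it does so on the original data with probability at most $e^\ep2^{-n}+\de$.

Combining the four bounds gives
\begin{equation}\label{eq:final}
s\le K\bigl\{N\de+(Ne^\ep+1)2^{-n}+(n+3)\nu\bigr\}.
\end{equation}
Here $K$ and $N$ are polynomially bounded, $K\le9/(nb)$, and $\ep\le n/2$. Part 3 follows. \qed

\subsection{Proof of Proposition~\ref{prop:lik}}

For an integer $L\ge1$ to be chosen, split the data into $m=\lceil L/\gamma\rceil$ blocks of size $n$. Let $p_1,\dots,p_m$ be the output densities of $M$ on these blocks. Define
\[
V_t(x)(y)=\min_{|T|\le t}\frac1m\sum_{j\notin T}p_j(y).
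\]
Changing a record changes one block, so \eqref{eq:int} holds with $\theta=0$. Apply Lemma~\ref{lem:int} with $\rho=1$ and $g=\gamma$. For part 1, take $\ep_1=\gamma\ep/2$ and $L=\lceil\log(1/\de)/\ep_1\rceil$. For part 2, take $L=\lceil\{3/(\gamma h')\}^{1/2}\rceil$.

To run the mechanism, draw $y$ from $M$ on a uniformly chosen block and sort the numbers $p_j(y)$. Release $y$ with probability $(1-\gamma)\sum_tw_tV_t(x)(y)/V_0(x)(y)$.

For any probability density $p_0$,
\[
V_0-V_L\le\frac Lm\,p_0+\frac1m\sum_j(p_j-p_0)_+ .
\]
Take $p_0$ to be the output density on an independent sample from $P^n$. The probability of $\perp$ is then at most $2\gamma+\E\,\TV(M_X,M_{X'})$, where $X,X'$ are independent samples. This probability bounds the distance to $M(P^n)$.

The inequality of \citet{Enflo} states that, for a Hilbert-valued function $f$ and uniform $\sigma\in\{-1,1\}^n$,
\[
\E\|f(\sigma)-f(-\sigma)\|^2\le\sum_i\E\|f(\sigma)-f(\sigma^i)\|^2,
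\]
where $\sigma^i$ has coordinate $i$ reversed. Given $X$ and $X'$, let $\sigma_i$ choose between $X_i$ and $X_i'$, and let $f(\sigma)$ be the square root of the resulting output density. Averaging over $X,X'$ gives $\E D_{HD}(M_X,M_{X'})\le\kappa(M,P)$. Hence $\E\,\TV(M_X,M_{X'})\le\kappa(M,P)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:tri}}

The cases $\mathcal R>\mathcal R_0$ and $\mathcal R<\mathcal R_2$ follow from the definitions.

Let $\mathcal R_1<\mathcal R<\mathcal R_0$. Since $D_{HD}^{1/2}$ is a metric, all output laws of an $h$-HDP mechanism are within total variation $n\sqrt h$ of a single law. Hence $n^*\ge(\mathcal R_0-\mathcal R)/\sqrt h$.

For the upper bound, choose $\gamma>0$ with $\mathcal R_1<\mathcal R-3\gamma$. For arbitrarily large $n_0$, some $(1,e^{-\sqrt{n_0}})$-DP mechanism on $n_0$ records has maximum risk at most $\mathcal R-3\gamma$. Run it on a random subsample of $n_1$ records. By \eqref{eq:sub} and \eqref{eq:dph}, the result is $h_1$-HDP with
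\[
n_1h_1\le n_0^2/n_1+2n_0e^{-\sqrt{n_0}} .
\]
Fix $n_0$, and then $n_1$, so that the right side is at most $\gamma^2$. Part 2 of Proposition~\ref{prop:lik} now gives an $h$-HDP mechanism with maximum risk at most $\mathcal R$ on $O(h^{-1/2})$ records.

Next let $\mathcal R_2<\mathcal R<\mathcal R_1$. Some non-private rule on $n_0$ records has maximum risk at most $\mathcal R$. Running it on a random subsample of $n$ records is $(2n_0/n)$-HDP, so $n^*=O(1/h)$.

For the lower bound, put $\gamma=(\mathcal R_1-\mathcal R)/4$. Suppose that an $h$-HDP mechanism with $nh\le\gamma^2$ has maximum risk at most $\mathcal R$. For every large $N$, part 1 of Proposition~\ref{prop:lik} gives a $(1,e^{-\sqrt N})$-DP mechanism on $O(n\sqrt N/\gamma^2)\le N$ records with maximum risk at most $\mathcal R+3\gamma<\mathcal R_1$. This contradicts the definition of $\mathcal R_1$. Therefore $n^*>\gamma^2/h$. \qed

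\end{document}
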